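\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\ghat}{\widehat{g}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informalthm}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Fixed Divergence Can Dominate Maximum Likelihood:\\ Stein's Phenomenon in the Generalized Alpha-Beta Family}
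\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum divergence estimators are usually judged by how little efficiency they lose relative to maximum likelihood. We ask whether a single divergence, depending on neither the sample size nor the model, can gain efficiency instead. We show that the generalized alpha-beta (GAB) family contains such divergences. When the generating function is flat at one, the estimator converges near the dominating probability measure to an explicit shrinkage rule of James--Stein type. For suitable hyperparameters, in every dimension $p\ge3$, its asymptotic risk is strictly below the Cram\'er--Rao value under all local alternatives. Among positive hyperparameters, this is possible if and only if $\beta<1<\alpha+\beta$. In high dimension we determine the range of domination to first order; in part of this range the risk at the dominating measure is exponentially small in $p$. In log-linear and normal location models, the price paid at other parameter values is $O(\alpha+\beta-1)$, uniformly on compact sets. This price is zero in symmetry models, and a limiting form of the divergence removes it in all these models.
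\end{abstract}

\section{Introduction}\label{sec:intro}

The efficiency of the maximum likelihood estimator (MLE) serves as a ceiling throughout the theory of minimum divergence estimation. Minimum disparity estimators reach it \citep{lindsay1994}, while minimum density power divergence estimators stay somewhat below it in exchange for a bounded influence function \citep{basu1998}. It is natural to ask whether the choice of divergence alone, with no penalty and no reference to the sample size, can take an estimator past this ceiling. This paper shows that it can.

There are classical reasons to expect otherwise. A fixed divergence defines a Fisher consistent functional, and \citet{kallianpur1955} proved Fisher's variance bound for all such functionals that are Fr\'echet differentiable. Hodges' superefficient estimator avoids their theorem through a threshold that depends on the sample size, and its maximal normalized risk diverges; see \citet{vovk2009} for the history. The debate on minimum chi-square opened by \citet{berkson1980} concerned estimators that agree with the MLE to first order. Real first-order gains come from shrinkage \citep{stein1956,james1961}, which \citet{hansen2016} developed for general parametric models. In the divergence literature, \citet{pardo2008} and \citet{menendez2008} obtain such gains in a second stage, by combining two minimum divergence estimates through a test statistic that carries the factor $n$.

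Our question arises from the GAB family of \citet{roy2025}, which has two hyperparameters $\alpha,\beta$ and a free generating function $\psi$. \citet{roy2026} study the corresponding minimum GAB divergence estimator (MGABDE) and suggest, in their Remark~5, that its variance at a chosen distribution can be made arbitrarily small by increasing $\psi''/\psi'$. Their Table~1 reports an asymptotic variance of $0.047$ in a model whose Cram\'er--Rao bound is $0.5$. These particular gains come from a missing term in a variance formula (Remark~\ref{rem:variance}). They nevertheless point to a case that we have not seen examined, namely that of $\psi''/\psi'$ becoming infinite. The estimator then ceases to be asymptotically normal, and a real gain appears.

\begin{informalthm}
Compute the GAB divergence with respect to a probability measure $\mu$ belonging to a $p$-dimensional model, which is either an unsaturated multinomial model or the kernel-smoothed normal location model. Suppose that $\beta<1<\alpha+\beta$, and let $\psi(x)=e^{-1/\log x}\log x$ for $x>1$ and $\psi(x)=0$ otherwise.
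\begin{enumerate}
\item If $p\ge3$ and $(1-\beta)/\alpha$ is below an explicit bound, the MGABDE has strictly smaller asymptotic risk than the MLE at $\mu$ and under every local alternative to $\mu$.
\item For large $p$, its risk at $\mu$ can at the same time be made exponentially small.
\item In exponential families, its maximal asymptotic risk over a compact set exceeds that of the MLE by at most $O(\alpha+\beta-1)$. For a limiting form of the divergence, it does not exceed it at all.
\end{enumerate}
For any other $\alpha,\beta>0$, no generating function improves on the MLE at $\mu$ in a multinomial model.
\end{informalthm}

The lack of fit of the model takes over the role of $1/n$. The idea of letting a residual sum of squares supply an unknown noise level goes back to the unknown-variance estimator of \citet{james1961}, and it also underlies the square-root lasso \citep{belloni2011}. What is new here, to our knowledge, is that plain minimization of a divergence carries out the whole procedure and yields domination. The divergence is not told which directions belong to the model and which are residual. On a given finite sample space, one divergence serves all unsaturated models of dimension at least three that pass through $\mu$.

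Section~\ref{sec:prelims} describes the divergences and the sampling setups. Section~\ref{sec:limit} derives the limit law, and Section~\ref{sec:risk} analyzes its risk and proves the converse. Section~\ref{sec:uniform} gives the uniform bounds, and Section~\ref{sec:examples} works out three examples. The proofs are collected in the appendices.

\textbf{Notation.} Densities and unmarked integrals are taken with respect to a probability measure $\mu$, so that $\mu$ itself has density $1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mu)$, $x_+=\max(x,0)$ and $\KL(g,f)=\int g\log(g/f)$. Throughout, $\alpha,\beta>0$ and
\[
a=\alpha+\beta,\qquad \lambda=\alpha/a,\qquad b=(1-\beta)/\alpha .
\]
Since $a-1=\alpha(1-b)$, the condition $\beta<1<\alpha+\beta$ is equivalent to $0<b<1$.

\section{Preliminaries}\label{sec:prelims}

\subsection{GAB Divergences with Flat Generating Functions}

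Put $\Psi(y)=\psi(e^y)$, $m(f)=\log\int f^a$ and $z(f,g)=\log\int f^\alpha g^\beta$. The GAB divergence between densities $f,g\in L^a(\mu)$ is
\begin{equation}\label{eq:gab}
d(f,g)=\frac{1}{\alpha\beta}\Big\{\lambda\Psi(m(f))+(1-\lambda)\Psi(m(g))-\Psi(z(f,g))\Big\}.
\end{equation}
By Jensen's inequality $m(f)\in\Ical$, where $\Ical=[0,\infty)$ if $a>1$ and $\Ical=(-\infty,0]$ if $a\le1$. We call $\psi$ \emph{valid} if $\Psi$ is continuous and nondecreasing on $\R$, vanishes at $0$, and is convex and strictly increasing on $\Ical$.

\citet{roy2026} assume convexity and strict monotonicity on all of $\R$, so their generating functions are valid after subtracting a constant. Because $\mu$ is a probability measure, the H\"older--Jensen argument of \citet{roy2025} needs only the weaker assumption.

\begin{proposition}\label{prop:valid}
If $\psi$ is valid, then $d(f,g)\ge0$, with equality if and only if $f=g$.
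\end{proposition}

When $a>1$, we call a valid $\psi$ \emph{flat} if
\begin{equation}\label{eq:flat}
\lim_{y\downarrow0}\Psi(cy)/\Psi(y)=0\qquad\text{for every real }c<1 .
\end{equation}
For an example, take $\Psi(y)=ye^{-1/y}$ on $(0,\infty)$, where $\Psi''(y)=y^{-3}e^{-1/y}>0$. Extending it by $0$ gives a flat $\psi$ with $\Psi$ convex on $\R$. Extending it by $-e^{-1/y^2}$ gives a flat $\psi$ that is strictly increasing. Both are infinitely differentiable. A generating function that vanishes on $(0,1]$ already occurs among the examples of \citet[Section~4.2]{roy2025}.

\subsection{Minimum GAB Divergence Estimation}\label{sec:setups}

Let $\Theta\subset\R^p$ be a closed ball centred at $0$, and let $Y_1,\dots,Y_n$ be an i.i.d.\ sample from the model. We consider two setups.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} \emph{Discrete setup.} The sample space has $N\ge p+2$ cells, each of positive $\mu$-measure. The densities $f_\theta$ are positive and twice continuously differentiable in $\theta$, and $f_\theta=1$ if and only if $\theta=0$. The Fisher information $I(\theta)$ is normalized so that $I(0)=I_p$. The density of the empirical distribution is denoted by $\ghat_n$. We put $\varrho=1$ and $q=N-1-p$.
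\item\label{S2} \emph{Continuous setup.} The observations are $\Ncal(\theta,I_p)$, and $\beta\le1$. Following \citet{basu1994}, both the data and the model are convolved with $\Ncal(0,\kappa^2I_p)$ for a fixed $\kappa>0$. The densities of the results with respect to $\mu=\Ncal(0,(1+\kappa^2)I_p)$ are $\ghat_n$ and $f_\theta$. We put $I(\theta)=I_p$, $\varrho^2=1/(1+\kappa^2)$ and $q=\varrho^{-2}\{(1-\varrho^2)^{-p}-1\}-p$.
\end{enumerate}
In \ref{S1}, the usual counting measure corresponds to uniform $\mu$, after rescaling the argument of $\psi$. In both setups $q$ plays the role of the residual degrees of freedom.

For a given density $g$, abbreviate $m(\theta)=m(f_\theta)$ and $z(\theta)=z(f_\theta,g)$. Minimizing $d(f_\theta,g)$ is the same as minimizing
\begin{equation}\label{eq:H}
H(\theta)=\lambda\Psi(m(\theta))-\Psi(z(\theta)).
\end{equation}
The MGABDE $\that_n$ is a minimizer over $\Theta$ for $g=\ghat_n$, selected as a measurable function of $\ghat_n$. We use the truncated risk and the local asymptotic risk
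\[
R_{n,M}(\theta)=\E_\theta\min\big\{M,\ n(\that_n-\theta)\tr I(\theta)(\that_n-\theta)\big\},\qquad
R(h)=\lim_{M\to\infty}\liminf_{n\to\infty}R_{n,M}(h/\sqrt n).
\]
The MLE has $R(h)=p$ for all $h\in\R^p$.

Let $u=\nabla f_\theta|_{\theta=0}$, so that $\int uu\tr=\varrho^2I_p$. We split $W\in L^2(\mu)$ into a component along the model and a residual sum of squares,
\begin{equation}\label{eq:XS}
X=\varrho^{-2}\int uW,\qquad S=\varrho^{-2}\|W\|^2-|X|^2\ge0 .
\end{equation}
If the true parameters satisfy $\sqrt n\,\theta_n\to h$, then $\sqrt n(\ghat_n-1)$ converges in distribution in $L^2(\mu)$ to a Gaussian element $W$ for which $X$ and $S$ are independent, with
\begin{equation}\label{eq:law}
X\sim\Ncal(h,I_p),\qquad S=\sum_jc_jZ_j^2,\qquad 0<c_j\le1,\qquad \sum_jc_j=q .
\end{equation}
Here the $Z_j$ are independent standard normal variables, and $S\sim\chi^2_q$ in \ref{S1}. These standard facts are checked in Appendix~\ref{app:details}.

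\section{Asymptotic Distribution of the MGABDE}\label{sec:limit}

A Taylor expansion of $\psi$ gives no information when $\psi$ is flat. We rely instead on a comparison that holds for every valid $\psi$. Define
\[
\sigma(\theta)=\frac{z(\theta)-\lambda m(\theta)}{1-\lambda}.
\]
This is the criterion that the MGABDE maximizes when $\psi=\log$.

\begin{proposition}\label{prop:compare}
Let $\psi$ be valid and $\theta,\theta'\in\Theta$, and if $a>1$ assume $\sigma(\theta')>0$. If $\sigma(\theta)<\sigma(\theta')$ and $m(\theta')$ lies in the closed interval with endpoints $m(\theta)$ and $\sigma(\theta')$, then $H(\theta)>H(\theta')$. In particular, for $a>1$, every minimizer $\that$ of $H$ satisfies
\begin{equation}\label{eq:anchor}
\sigma(\that)\ge\sigma(\theta^\circ)\qquad\text{whenever }z(\theta^\circ)=m(\theta^\circ)>0 .
\end{equation}
\end{proposition}

The functions $m$, $z$ and $\sigma$ do not involve $\psi$, and they have ordinary quadratic expansions.

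\begin{proposition}\label{prop:expand}
Let $g_n$ be nonrandom densities with $\sqrt n(g_n-1)\to W$ in $L^2(\mu)$. Define $X,S$ by \eqref{eq:XS}, and put
\[
Q(v)=(2-b)|v|^2-2v\tr X+b(|X|^2+S).
\]
For $g=g_n$ and any sequence $\theta=v_n/\sqrt n\to0$,
\begin{align}
\frac{2n}{\alpha a\varrho^2}\,m(\theta)&=(1-b)|v_n|^2+o(|v_n|^2),\label{eq:m}\\
\frac{2n}{\alpha\beta\varrho^2}\,\{m(\theta)-z(\theta)\}&=Q(v_n)+o(1+|v_n|^2),\label{eq:mz}\\
\frac{2n}{\alpha a\varrho^2}\,\sigma(\theta)&=(1-b)|X|^2-bS-|v_n-X|^2+o(1+|v_n|^2).\label{eq:sigma}
\end{align}
Moreover, for every valid $\psi$, the minimizers of $H$ tend to $0$.
\end{proposition}

For $0<b<1$, define the threshold and the weight
\begin{equation}\label{eq:Tw}
T=\frac{1}{(1-b)^2}-1,\qquad w=\frac{1-b}{2-b}=\frac{1}{1+\sqrt{1+T}} .
\end{equation}
As $b$ runs through $(0,1)$, the threshold $T$ runs through $(0,\infty)$.

\begin{theorem}\label{thm:limit}
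Let $\beta<1<\alpha+\beta$ and let $\psi$ be flat. In either setup, if the true parameters satisfy $\sqrt n\,\theta_n\to h$, then $\sqrt n\,\that_n\to_d sX$, where $(X,S)$ has the law \eqref{eq:law} and
\begin{equation}\label{eq:s}
s=\begin{cases}
1-w\Big(1-\sqrt{1-TS/|X|^2}\Big),& |X|^2\ge TS,\\[2pt]
0,&|X|^2<TS .
\end{cases}
\end{equation}
Consequently $R(h)=\E|sX-h|^2$, and the lower limit in the definition of $R(h)$ is a limit.
\end{theorem}

The limit is the same for all flat generating functions, and it depends on $(\alpha,\beta)$ only through $b$. For large $|X|$ we have $s\approx1-wTS/(2|X|^2)$, which is the James--Stein factor with an estimated variance.

The mechanism is as follows. Flatness makes $\lambda\Psi(m)$ overwhelm $\Psi(z)$ unless $z\ge(1-o(1))m$. By \eqref{eq:mz}, this confines a nonzero limit to the ball $\{Q\le0\}$. When $\beta<1$, lack of fit lowers $z$, and since $Q(X)=bS>0$, the MLE falls outside the ball. The MGABDE moves to the nearest point of the ball, which lies towards the origin because $a>1$. If the ball is empty, it moves to the origin.

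\section{Asymptotic Risk Analysis}\label{sec:risk}

\subsection{Domination of the Maximum Likelihood Estimator}

The factor \eqref{eq:s} has a jump, and $(1-s)|X|^2/S$ is not monotone in $|X|^2/S$. The standard minimaxity theorem of \citet{baranchik1970} therefore does not apply. Its bound would read $T(q+2)\le2(p-2)$, and this bound turns out to remain correct to first order in $p$.

\begin{theorem}\label{thm:risk}
Under the assumptions of Theorem~\ref{thm:limit}, put $\tau=T(q+2)$.
\begin{enumerate}[(a)]
\item We have $R(h)<p$ for every $h\in\R^p$, provided that
\begin{equation}\label{eq:cond}
\tau+12(1+T)\sqrt\tau\le2(p-2).
\end{equation}
For any $p\ge3$ and any $q$, this condition holds for all sufficiently small $b>0$.
\item Consider a sequence of problems with $p\to\infty$, $T$ bounded and $\tau/p\to\tau_0<\infty$. The following statements hold for all large $p$. If $\tau_0<2$, then $R(h)<p$ for all $h$. If $\tau_0>2$, then $\sup_hR(h)>p$. If $\tau_0>1$, then $R(0)\le e^{-cp}$ for some $c>0$ independent of $p$.
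\end{enumerate}
\end{theorem}

Thus, for $1<\tau_0<2$, the MGABDE removes almost all of the risk at $\mu$ and still improves on the MLE under every local alternative. Domination is impossible for $p\le2$, since $X$ is then admissible \citep{stein1956}.

\subsection{Necessity of the Conditions on $\psi$, $\alpha$ and $\beta$}

\begin{theorem}\label{thm:converse}
Let $\psi$ be valid, in either setup.
\begin{enumerate}[(a)]
\item If $\psi$ is differentiable at $1$ with $\psi'(1)>0$, then $\sqrt n\,\that_n\to_dX$ under all local alternatives, and $R\equiv p$.
\item If the condition $\beta<1<\alpha+\beta$ fails, then $R(0)\ge p$. No smoothness of $\psi$ is needed for this.
\end{enumerate}
\end{theorem}

For a fixed $b\in(0,1)$, condition \eqref{eq:cond} holds when $q=1$ and $p$ is large. Theorems~\ref{thm:risk} and~\ref{thm:converse} therefore give the following characterization.

\begin{corollary}
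Let $\alpha,\beta>0$. There exist a valid $\psi$ and a model as in \ref{S1} with $R(h)<p$ for all $h$ if and only if $\beta<1<\alpha+\beta$.
\end{corollary}

This region is bounded by the line $\alpha+\beta=1$ of the power divergences and the line $\beta=1$ of the density power divergences. The effect is absent on both of these familiar lines, whatever the generating function.

\begin{remark}\label{rem:variance}
The variances below the Cram\'er--Rao bound in \citet{roy2026} are of a different nature. Their estimating equation contains the product of $\psi'(\int f_\theta^\alpha\ghat_n^\beta)$ and $\int f_\theta^\alpha\ghat_n^\beta\nabla\log f_\theta$. In deriving their matrix $\boldsymbol K$, the first factor is replaced by its limit. The second factor generally has a nonzero limit, however, so the fluctuation of the first contributes at order $n^{-1/2}$. The omitted term is the one involving $\psi''$ in their own influence function (their Proposition~2). Once it is restored, the asymptotic variance is that of a regular estimator and obeys the bound.
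\end{remark}

\section{Uniform Risk Bounds}\label{sec:uniform}

Local domination leaves open the behaviour of the estimator when $\sqrt n|\theta|\to\infty$, which is where Hodges' estimator fails. We settle this for exponential families
\begin{equation}\label{eq:expfam}
f_\theta=\exp\{\theta\tr\eta-A(\theta)\}.
\end{equation}
These include the log-linear models in \ref{S1}, and also \ref{S2}, where $\eta(y)=\varrho^2y$. We call a log-linear model a \emph{block model} if the constant function and the coordinates of $\eta$ span exactly the functions that are constant on the blocks of some partition. Models defined by invariance under a group of permutations of the cells, with $\mu$ uniform, are of this type.

We also consider a limiting form of the divergence. Let $\alpha\downarrow0$ with $b\in(0,1)$ fixed. On a finite sample space, $m(\theta)/\alpha$ and $z(\theta)/\alpha$ converge to
\begin{equation}\label{eq:m0z0}
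m_0(\theta)=(1-b)\KL(f_\theta,1),\qquad z_0(\theta)=(1-b)\KL(g,1)-\KL(g,f_\theta).
\end{equation}
Imposing $z_0\ge m_0$ as a hard constraint leads to the definition
\begin{equation}\label{eq:db}
d_b(f,g)=\begin{cases}
\KL(g,f),&\text{if }\KL(g,f)\le(1-b)\{\KL(g,1)-\KL(f,1)\},\\
(1-b)\{\KL(g,1)+\KL(f,1)\},&\text{otherwise.}
\end{cases}
\end{equation}
This is nonnegative and vanishes exactly when $f=g$. It is not itself of the form \eqref{eq:gab}, but it too involves neither $n$ nor the model.

\begin{theorem}\label{thm:uniform}
Consider a model \eqref{eq:expfam} in either setup. Let $b\in(0,1)$ satisfy \eqref{eq:cond}, let $\Theta_0$ be a compact subset of the interior of $\Theta$, and put
\[
\overline R=\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta_0}R_{n,M}(\theta).
\]
\begin{enumerate}[(a)]
\item If $\alpha\le1$ and $\psi$ is flat, the MGABDE has $\overline R\le p+C(\alpha+\beta-1)$. The constant $C$ depends only on the setup, and not on $\alpha$, $\beta$ or $\psi$.
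\item If in addition the model is a block model, then $\overline R\le p$.
\item The minimum $d_b$ estimator has $\overline R\le p$ in every model \eqref{eq:expfam}. Moreover, Theorems~\ref{thm:limit} and~\ref{thm:risk} hold for this estimator, for every $b\in(0,1)$.
\end{enumerate}
\end{theorem}

The two hyperparameters thus have separate roles. The ratio $b$ determines the gain near $\mu$, and for fixed $b$ the loss elsewhere is $O(\alpha)$. In cases (b) and (c), the estimator is asymptotically nowhere worse than the MLE, uniformly on compact sets, and it is strictly better under all local alternatives to $\mu$.

\section{Illustrations}\label{sec:examples}

\subsection{One Divergence for All Models on a Finite Sample Space}

Fix $N\ge5$ and $\mu$, and choose $b$ so that $T\le1/(50N)$. Every model in \ref{S1} with $p\ge3$ has $\tau\le1/50$, so the left side of \eqref{eq:cond} is less than $2$. A single GAB divergence therefore dominates the MLE locally at $\mu$ in all these models at once. The single divergence $d_b$ does so too, and it has $\overline R\le p$ in all the log-linear ones.

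\subsection{Symmetric Contingency Tables}

The symmetry model for an $\ell\times\ell$ table is a block model with $p=\ell(\ell+1)/2-1$ and $q=\ell(\ell-1)/2$. Take $\mu$ uniform, $\alpha=\beta=3/4$ and any flat $\psi$. Then $b=1/3$, $T=5/4$, and above the threshold
\[
s=\tfrac35+\tfrac25\sqrt{1-5S/(4|X|^2)} .
\]
Condition \eqref{eq:cond} holds for $\ell\ge60$, since then $2(p-2)-\tau\ge3\ell^2/8\ge22\ell\ge27\sqrt\tau$. Hence $\overline R\le p$ and $R(h)<p$ for all $h$. As $\tau/p\to5/4$, the asymptotic risk at the uniform table is exponentially small in $\ell^2$, while that of the MLE is about $\ell^2/2$.

\subsection{The Normal Mean}

In \ref{S2} take $1+\kappa^2=p$, so that $q/p\to e-2$. The choice $b=2/5$ gives $T=16/9$ and $\tau_0=16(e-2)/9\approx1.28$. For large $p$, the minimum $d_{2/5}$ estimator therefore asymptotically dominates the sample mean, and its asymptotic risk at the origin is at most $e^{-cp}$.

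\section{Conclusion}

The generating function of a GAB divergence can take the risk below the Cram\'er--Rao value. It does so through Stein's phenomenon, which can occur at the dominating measure exactly in the region $\beta<1<\alpha+\beta$. Our risk statements are asymptotic, with $n\to\infty$ before $p\to\infty$, and the constant $12$ in \eqref{eq:cond} is conservative for small $p$. We make no claim about resistance to contamination. Whether a fixed divergence can combine this gain with a high breakdown point in continuous models is left open.

\appendix

\section{Additional Technical Details}\label{app:details}

We first verify \eqref{eq:law}. In \ref{S1}, the multinomial central limit theorem shows that $W-h\tr u$ is a standard Gaussian vector in the $(N-1)$-dimensional space of functions with $\mu$-mean zero. The coordinates of $u$ are orthonormal in that space, and \eqref{eq:law} follows.

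In \ref{S2}, we have $\ghat_n=n^{-1}\sum_i\mathcal K(Y_i,\cdot)$, where $\mathcal K(x,\cdot)$ is the $\mu$-density of $\Ncal(x,\kappa^2I_p)$. Mehler's formula gives
\[
\mathcal K(x,y)=\sum_{j\in\mathbb N_0^p}\varrho^{\deg j}\,\mathrm{He}_j(x)\,\mathrm{He}_j(\varrho y),
\]
where the $\mathrm{He}_j$ are the orthonormal Hermite polynomials and $\deg j=j_1+\dots+j_p$. Since $\sum_j\varrho^{2\deg j}=(1-\varrho^2)^{-p}<\infty$, the central limit theorem in $L^2(\mu)$ applies under $\theta=0$. Its limit is $W=\sum_{j\ne0}\varrho^{\deg j}Z_j\mathrm{He}_j(\varrho\,\cdot)$. The $Z_j$ of degree one form the vector $X$, and $S=\sum_{\deg j\ge2}\varrho^{2\deg j-2}Z_j^2$. The log-likelihood ratio of a local alternative converges jointly to $h\tr X-|h|^2/2$. By Le Cam's third lemma, the alternative shifts $X$ by $h$ and changes nothing else.

For a model \eqref{eq:expfam} and a fixed $c_0>0$, put $\|e\|_*^2=\int e^2\exp(c_0|\eta|)$. We shall need the bound
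\begin{equation}\label{eq:moment}
\sup_n\sup_{\theta\in\Theta}\,n\,\E_\theta\|\ghat_n-f_\theta\|_*^2<\infty .
\end{equation}
It is immediate in \ref{S1}. In \ref{S2}, we have $n\E_\theta\|\ghat_n-f_\theta\|_*^2\le\E_\theta\|\mathcal K(Y_1,\cdot)\|_*^2$. The right side is a constant multiple of
\[
\int_{\R^p}\exp\Big\{-\frac{|y-\theta|^2}{2+\kappa^2}+\frac{|y|^2}{2+2\kappa^2}+c_0\varrho^2|y|\Big\}\,dy ,
\]
which is bounded on $\Theta$.

\section{Proofs of the Results}

\subsection{Proof of Proposition~\ref{prop:valid}}

Put $y=\lambda m(f)+(1-\lambda)m(g)\in\Ical$. Convexity gives $\alpha\beta\,d(f,g)\ge\Psi(y)-\Psi(z(f,g))$. If $f\ne g$, H\"older's inequality is strict, so $z(f,g)<y$. If $a>1$, we then also have $y>0$, because $f$ and $g$ are not both equal to $1$. In all cases $\Psi$ is strictly increasing on a left neighbourhood of $y$, so $d(f,g)>0$. Clearly $d(f,f)=0$. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

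Write $\sigma'=\sigma(\theta')$. We have $\sigma'\in\Ical$: this is assumed when $a>1$, and for $a\le1$ H\"older's inequality gives $\sigma'\le m(g)\le0$. For $y\in\Ical$, put
\[
G(y)=\lambda\Psi(y)-\Psi(\lambda y+(1-\lambda)\sigma').
\]
This function is locally absolutely continuous, with $G'(y)=\lambda\{\Psi'(y)-\Psi'(\lambda y+(1-\lambda)\sigma')\}$ almost everywhere. By convexity of $\Psi$, it is nonincreasing to the left of $\sigma'$ and nondecreasing to the right. Hence $G(m(\theta))\ge G(m(\theta'))=H(\theta')$.

On the other hand, $z(\theta)<\lambda m(\theta)+(1-\lambda)\sigma'$, and $\Psi$ is strictly increasing on a left neighbourhood of the latter point. Thus $H(\theta)>G(m(\theta))$, which proves the first assertion. For \eqref{eq:anchor}, take $\theta'=\theta^\circ$ and note that $\sigma(\theta^\circ)=m(\theta^\circ)$, so that the interval condition holds for every $\theta$. \qed

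\subsection{Proof of Proposition~\ref{prop:expand}}

In both setups, differentiation under the integral sign gives, for each $c>0$,
\[
\int f_\theta^c=1+\tfrac12c(c-1)\varrho^2|\theta|^2+o(|\theta|^2),\qquad \|f_\theta^c-1-c\,\theta\tr u\|=o(|\theta|).
\]
Taking $c=a$ proves \eqref{eq:m}. Next we claim that
\begin{equation}\label{eq:gexp}
\sqrt n(g_n^\beta-1)\to\beta W\ \text{ in }L^2(\mu),\qquad n\int(g_n^\beta-1)\to\tfrac12\beta(\beta-1)\|W\|^2 .
\end{equation}
In \ref{S1} this is Taylor's formula together with $\int(g_n-1)=0$. In \ref{S2} we have $\beta\le1$, and so for $x\ge-1$,
\[
|(1+x)^\beta-1|\le|x|,\qquad|(1+x)^\beta-1-\beta x|\le x^2 .
\]
The functions $n(g_n-1)^2$ are uniformly integrable, and Taylor's formula gives convergence in $\mu$-measure. Vitali's theorem then yields \eqref{eq:gexp}.

Now write $\int f_\theta^\alpha g_n^\beta=\int f_\theta^\alpha+\int(f_\theta^\alpha-1)(g_n^\beta-1)+\int(g_n^\beta-1)$. Taking logarithms,
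\[
\frac{2n}{\varrho^2}z(\theta)=\alpha(\alpha-1)|v_n|^2+2\alpha\beta\,v_n\tr X-\beta(1-\beta)(|X|^2+S)+o(1+|v_n|^2).
\]
Since $a(a-1)-\alpha(\alpha-1)=\alpha\beta(2-b)$ and $1-\beta=\alpha b$, this gives \eqref{eq:mz}. The identity $\sigma=m-(a/\beta)(m-z)$ gives \eqref{eq:sigma}.

Finally, $z(\theta)\to\log\int f_\theta^\alpha$ uniformly on $\Theta$, by \eqref{eq:gexp} and the Cauchy--Schwarz inequality. Hence $H(\theta)$ converges uniformly to the continuous function $\alpha\beta\,d(f_\theta,1)$. By Proposition~\ref{prop:valid}, this function has its unique minimum at $0$, so the minimizers of $H$ tend to $0$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

The event $|X|^2=TS$ has probability zero. By the extended continuous mapping theorem \citep[Theorem~18.11]{vaart1998}, it suffices to prove the following deterministic statement. If $g_n$ is as in Proposition~\ref{prop:expand}, $|X|^2\ne TS$, and $\that_n$ minimizes $H$, then $v_n=\sqrt n\,\that_n$ converges to $sX$.

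Let $B=\{Q\le0\}$. Completing the square gives
\[
Q(v)=(2-b)\Big|v-\frac{X}{2-b}\Big|^2-\frac{(1-b)^2}{2-b}\big(|X|^2-TS\big).
\]
Thus $B$ is empty if $|X|^2<TS$. Otherwise it is the ball with centre $(1-w)X$ and radius $w\sqrt{|X|^2-TS}$, and its unique point nearest to $X$ is $sX$.

\medskip\noindent\textbf{Step 1: $(v_n)$ is bounded and its limit points lie in $B\cup\{0\}$.}
Consider a subsequence along which $|v_n|$ is bounded away from zero. Write $m_n=m(\that_n)$ and $z_n=z(\that_n)$. By Proposition~\ref{prop:expand}, $m_n\to0$, $nm_n$ is bounded below by a positive constant, and $z(0)=O(1/n)$. Hence $z(0)\ge-Cm_n$ for some $C$. The inequality $H(\that_n)\le H(0)=-\Psi(z(0))$ and flatness give
\[
\Psi(z_n)\ge\lambda\Psi(m_n)+\Psi(-Cm_n)=(\lambda-o(1))\Psi(m_n).
\]
By \eqref{eq:flat} again, for each $c<1$ we have $z_n>cm_n$ eventually. So $m_n-z_n\le o(m_n)$, and \eqref{eq:m} and \eqref{eq:mz} give $Q(v_n)\le o(1+|v_n|^2)$. The subsequence is therefore bounded, with all its limit points in $B$. This proves the claim. In particular, $v_n\to0$ if $|X|^2<TS$.

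\medskip\noindent\textbf{Step 2: the case $|X|^2>TS$.}
The function $x\mapsto Q(xX)$ changes sign at $x=s>0$. By \eqref{eq:mz} and the intermediate value theorem, there are $s_n\to s$ such that $\theta_n^\circ=s_nX/\sqrt n$ satisfies $z(\theta_n^\circ)=m(\theta_n^\circ)>0$ for large $n$. By \eqref{eq:anchor} and \eqref{eq:sigma}, every limit point $v$ of $(v_n)$ obeys
\[
|v-X|\le|sX-X|<|X| .
\]
Hence $v\ne0$, and so $v\in B$ by Step~1. Since $sX$ is the unique point of $B$ nearest to $X$, we conclude that $v=sX$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

For part (a), put $k=p-2$, which is at least $1$ by \eqref{eq:cond}. We first condition on $t=TS>0$. With $U=|X|^2$ we have $1-s=r(U)/U$, where
\[
r(x)=x\quad(x<t),\qquad r(x)=\frac{wt}{1+\sqrt{1-t/x}}\quad(x\ge t).
\]
Note that $\min(x,wt/2)\le r(x)\le t$.

\medskip\noindent\textbf{Step 1: reduction to central chi-square variables.}
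We use the Poisson representation of \citet{james1961}. Let $L$ be Poisson with mean $|h|^2/2$, and let $U\sim\chi^2_{p+2L}$ given $L$. Then $\E[\varphi(|X|^2)\,h\tr X]=\E[2L\varphi(U)]$ for bounded $\varphi$. The conditional excess risk is therefore
\[
\E\big[|sX-h|^2\mid t\big]-p=\E\Big[\frac{r(U)^2-2Ur(U)+4Lr(U)}{U}\Big].
\]
Let $\pi_\nu$ denote the $\chi^2_\nu$ density, so that $\pi_{\nu+2}(x)/x=\pi_\nu(x)/\nu$. Putting $\nu=k+2L$, the excess risk becomes $\E[\Delta_\nu(t)/\nu]$, where for $V\sim\chi^2_\nu$,
\begin{equation}\label{eq:Delta}
\Delta_\nu(t)=\E\big[r(V)\{r(V)-2k\}\big]+2\,\E\big[r(V)(\nu-V)\big].
\end{equation}
We bound both terms uniformly over the integers $\nu\ge k$.

\medskip\noindent\textbf{Step 2: the second term of \eqref{eq:Delta}.}
For $y\ge0$ we have $\Gamma(y+\frac12)\ge\sqrt\pi\,(y/e)^y$. Indeed, equality holds at $y=0$, and concavity of the digamma function gives
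\[
(\log\Gamma)'(y+\tfrac12)\ge\log\Gamma(y+1)-\log\Gamma(y)=\log y .
\]
Taking $y=(\nu-1)/2$ and using $(x/2)^ye^{-x/2}\le(y/e)^y$, we obtain $x\pi_\nu(x)\le\sqrt{x/(2\pi)}$ for all $\nu\ge1$.

Since $(2x\pi_\nu(x))'=(\nu-x)\pi_\nu(x)$, integration by parts shows that the second term of \eqref{eq:Delta} equals $-4\int_0^\infty x\pi_\nu(x)\,dr(x)$. The function $r$ increases on $(0,t)$, drops by $(1-w)t$ at $t$, and decreases afterwards. We discard the increasing part and substitute $y=\sqrt{1-t/x}$ on $(t,\infty)$. The second term is then at most
\begin{equation}\label{eq:second}
\frac{4t^{3/2}}{\sqrt{2\pi}}\Big\{1-w+w\int_0^1\frac{dy}{(1+y)^2\sqrt{1-y^2}}\Big\}
=\frac{4t^{3/2}}{\sqrt{2\pi}}\Big(1-\frac w3\Big)\le1.6\,t^{3/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: the first term of \eqref{eq:Delta}.}
If $t>2k$, this term is at most $t(t-2k)$. If $t\le2k$, it is at most $-(2k-t)\E r(V)$. In the latter case $wt/2\le\nu/2$, because $w<1/2$, and so
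\[
\E r(V)\ge\frac{wt}2\,\E\min(2V/\nu,1)\ge\frac{wt}2\,\E\min(2\chi_1^2,1)\ge0.32\,wt .
\]
The middle inequality holds by concavity, since $V/\nu$ is an average of $\chi^2_1$ variables. The last one uses $\E\min(2\chi_1^2,1)=2\prob(\chi_3^2<\frac12)+\prob(\chi_1^2>\frac12)=0.641\ldots$. With $\gamma=0.32w$, the two cases and \eqref{eq:second} give
\begin{equation}\label{eq:Deltabound}
\Delta_\nu(t)\le t\,\big\{(t-2k)_+-\gamma(2k-t)+1.6\sqrt t\big\}\qquad(t>0,\ \nu\ge k).
\end{equation}

\medskip\noindent\textbf{Step 4: averaging over $S$.}
Let $\E^*$ denote expectation under the size-biased law, $\E^*\varphi(S)=\E[S\varphi(S)]/q$. Size-biasing turns $\chi_1^2$ into $\chi^2_3$. The size-biased law is therefore that of $S+c_J\chi_2^2$, where $\prob(J=j)=c_j/q$ and $S$, $J$, $\chi^2_2$ are independent. Since $c_j\le1$,
\[
\E^*S\le q+2,\qquad\var^*S\le2q+8\le4(q+2).
\]
Thus $\E^*t\le\tau<2k$ and $\var^*t\le4T\tau$. It follows that $\E^*\sqrt t\le\sqrt\tau$ and
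\[
\E^*(t-2k)_+\le\tfrac12\E^*|t-\E^*t|\le\sqrt{T\tau}.
\]
As $L$ and $S$ are independent, \eqref{eq:Deltabound} yields
\[
R(h)-p\le Tq\;\E\Big[\frac1{k+2L}\Big]\,\Big\{(1.6+\sqrt T)\sqrt\tau-\gamma(2k-\tau)\Big\}.
\]
By the Cauchy--Schwarz inequality, $1.6+\sqrt T\le1.89\sqrt{1+T}$. By \eqref{eq:Tw}, $\gamma\ge0.16/\sqrt{1+T}$, so \eqref{eq:cond} gives $\gamma(2k-\tau)\ge1.92\sqrt{1+T}\sqrt\tau$. The expression in braces is negative, which proves (a).

\medskip\noindent\textbf{Proof of (b).}
If $\tau_0<2$, then \eqref{eq:cond} holds for large $p$. In general $Tq/p\to\tau_0$ and $\var(TS)\le2T^2q=O(p)$, so $TS/p\to\tau_0$ in probability.

If $\tau_0>2$, take $|h|^2=\rho p$ with $1<\rho<\tau_0-1$. Then $|X|^2/p\to1+\rho<\tau_0$ in probability. Hence $\prob(s=0)\to1$ and $R(h)\ge(\rho-o(1))p$.

If $\tau_0>1$ and $h=0$, then $0\le s\le1$ gives
\[
R(0)\le\E\big[|X|^2;\ |X|^2\ge TS\big]=p\,\prob(\chi^2_{p+2}\ge TS).
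\]
For $0<x\le1/4$, Markov's inequality bounds this probability by
\[
(1-2x)^{-(p+2)/2}\prod_j(1+2xTc_j)^{-1/2}\le\exp\big\{(p+2)x(1+2x)-Tq\,x(1-Tx)\big\}.
\]
For a sufficiently small fixed $x$, the right side is exponentially small in $p$. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $g_n$ be as in Proposition~\ref{prop:expand}, and put $v_n=\sqrt n\,\that_n$.

(a) Here $\Psi(y)=\psi'(1)y+o(|y|)$, so $H(\theta)=-\psi'(1)(1-\lambda)\sigma(\theta)+o(|\theta|^2+1/n)$ as $\theta\to0$. Comparing $\that_n$ with $X/\sqrt n$ and using \eqref{eq:sigma}, we get $|v_n-X|^2\le o(1+|v_n|^2)$. Hence $v_n\to X$, and the extended continuous mapping theorem applies.

(b) We show that $\liminf|v_n|\ge|X|$. Suppose instead that $v_n\to v$ along a subsequence, with $|v|<|X|$. Choose $x\in(|v|/|X|,1)$ and put $\theta_n'=xX/\sqrt n$. Since $|xX-X|<|X|-|v|\le|v-X|$, expansion \eqref{eq:sigma} gives $\sigma(\that_n)<\sigma(\theta_n')$ eventually. Also
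\[
Q(xX)=bS-(1-x)\{(2-b)x-b\}|X|^2,
\]
and $\sigma-m$ has the sign of $z-m$. There are three cases.
\begin{itemize}
\item If $b\le0$, then $Q(xX)<0$, and eventually $0\le m(\that_n)<m(\theta_n')<\sigma(\theta_n')$.
\item If $b=1$, then $a=1$ and $m(\that_n)=m(\theta_n')=0$.
\item If $b>1$, take $x$ close enough to $1$ that $(2-b)x<b$. Then $Q(xX)>0$, and eventually $m(\that_n)>m(\theta_n')>\sigma(\theta_n')$.
\end{itemize}
In each case Proposition~\ref{prop:compare} gives $H(\that_n)>H(\theta_n')$, a contradiction. Now apply Skorokhod's representation to $\sqrt n(\ghat_n-1)$ under $\theta=0$. Fatou's lemma gives $\liminf_nR_{n,M}(0)\ge\E\min(M,|X|^2)$, and the right side tends to $p$ as $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Put $\delta=a-1\in(0,1)$. The positive constants $c,C$ below depend only on the setup, while $C'$ may also depend on $\alpha$ and $\beta$. The eigenvalues of $\nabla^2A$ lie in $[c,C]$ on $2\Theta$. The constant $c_0$ in $\|\cdot\|_*$ is a fixed, sufficiently large number depending on the radius of $\Theta$.

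Let $g$ be a density, and suppose that $\nabla A(\theta^*)=\int\eta g$ for some $\theta^*\ne0$ in a fixed compact subset of the interior of $\Theta$. Put
\[
f^*=f_{\theta^*},\qquad e=g-f^*,\qquad\varepsilon=\|e\|_*,\qquad\omega=|\theta^*| .
\]
Then $\int e=0$ and $\int\eta e=0$. The main task is to show that every minimizer $\that$ of $H$ satisfies
\begin{equation}\label{eq:far}
|\that-\theta^*|\le C\delta\varepsilon+o(\varepsilon)\qquad\text{as }\varepsilon/\omega\to0 .
\end{equation}
Here and below, the $o(\cdot)$ terms are uniform in $g$ for fixed $\alpha,\beta$. By Proposition~\ref{prop:valid} we may assume $\varepsilon>0$. Note that $\varepsilon\to0$, since $\omega$ is bounded.

\medskip\noindent\textbf{Step 1: decomposition of $\sigma$.}
Put $\zeta=\alpha(\theta-\theta^*)+\delta\theta^*$, so that $\alpha\theta+\beta\theta^*=\theta^*+\zeta$. Direct calculation gives $m(\theta)=A(a\theta)-aA(\theta)$ and
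\begin{equation}\label{eq:decomp}
\sigma(\theta)=m(\theta^*)-D(\theta)+F(\theta),
\end{equation}
where
\begin{align*}
D(\theta)&=\frac a\beta\big\{\lambda A(a\theta)+(1-\lambda)A(a\theta^*)-A(\alpha\theta+\beta\theta^*)\big\},\\
F(\theta)&=\frac a\beta\log\int(1+e/f^*)^\beta f_{\theta^*+\zeta}.
\end{align*}
The bounds on $\nabla^2A$ give $c\alpha|\theta-\theta^*|^2\le D(\theta)\le C\alpha|\theta-\theta^*|^2$ on $\Theta$.

Write the integral in $F$ as $1+\beta\Lambda_1(\zeta)+\Lambda_2(\zeta)$, where $\Lambda_1=\int ef_{\theta^*+\zeta}/f^*$. Since $e$ is orthogonal to $1$ and $\eta$,
\[
\Lambda_1(\zeta)=\exp\{A(\theta^*)-A(\theta^*+\zeta)\}\int e\,\{\exp(\zeta\tr\eta)-1-\zeta\tr\eta\}.
\]
Hence $|\Lambda_1|\le C|\zeta|^2\varepsilon$ and $|\nabla\Lambda_1|\le C|\zeta|\varepsilon$. The inequality $|(1+x)^\beta-1-\beta x|\le x^2$ gives $|\Lambda_2|+|\nabla\Lambda_2|\le C\varepsilon^2$. For small $\varepsilon$ it follows that, on all of $\Theta$,
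\begin{equation}\label{eq:F}
|F(\theta)|\le C|\zeta|^2\varepsilon+C'\varepsilon^2,\qquad|\nabla F(\theta)|\le C\alpha|\zeta|\varepsilon+C'\varepsilon^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: a point near $\theta^*$ at which $z=m$.}
Let $x_0=C_1\delta\varepsilon+(\varepsilon/\omega)^{3/2}$, with $C_1$ to be chosen, and consider $\theta(x)=(1+x)\theta^*$ for $|x|\le x_0$. As $x_0\to0$, these points eventually lie in $\Theta\setminus\{0\}$ and have $|\zeta|\le2\delta\omega$. Along this segment,
\[
\frac{d}{dx}m(\theta(x))=a\,(\theta^*)\tr\{\nabla A(a\theta(x))-\nabla A(\theta(x))\}\ge c\delta\omega^2 .
\]
So $m(\theta(\pm x_0))-m(\theta^*)$ has the sign $\pm$ and modulus at least $c\delta\omega^2x_0$. At the same two points,
\[
D+|F|\le C\omega^2x_0^2+C\delta^2\omega^2\varepsilon+C'\varepsilon^2\le(C/C_1)\,\delta\omega^2x_0+o(\omega^2x_0).
\]
Choose $C_1=2C/c$. By \eqref{eq:decomp}, $m-\sigma$ then changes sign on the segment. There is thus a point $\theta^\circ$ with $z(\theta^\circ)=m(\theta^\circ)>0$ and
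\[
\Delta^\circ:=|\theta^\circ-\theta^*|\le\omega x_0\le C\delta\varepsilon+o(\varepsilon).
\]

\medskip\noindent\textbf{Step 3: proof of \eqref{eq:far}.}
Put $\Delta=|\that-\theta^*|$. We may assume $\Delta>\Delta^\circ$. The segment from $\theta^\circ$ to $\that$ has length at most $2\Delta$, and $|\zeta|\le\Delta+\delta\omega$ on it. By \eqref{eq:anchor}, \eqref{eq:decomp} and \eqref{eq:F},
\[
c\alpha\Delta^2\le D(\that)\le D(\theta^\circ)+F(\that)-F(\theta^\circ)
\le C\alpha\Delta\Delta^\circ+2\Delta\{C\alpha(\Delta+\delta\omega)\varepsilon+C'\varepsilon^2\}.
\]
Dividing by $\alpha\Delta$ gives $(c-C\varepsilon)\Delta\le C\Delta^\circ+C\delta\varepsilon+C'\varepsilon^2$, which proves \eqref{eq:far}.

\medskip\noindent\textbf{Step 4: proof of (a).}
Fix $M$. By passing to subsequences, it suffices to bound $\limsup R_{n,M}(\theta_n)$ for $\theta_n\in\Theta_0$ such that either $\sqrt n\,\theta_n\to h$ or $\sqrt n|\theta_n|\to\infty$. In the first case, Theorems~\ref{thm:limit} and~\ref{thm:risk} give the bound $R(h)<p$.

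In the second case take $g=\ghat_n$, for which $\theta^*$ is the MLE in both setups. Put $\xi_n=\sqrt n\|\ghat_n-f_{\theta_n}\|_*$, so that $\E\xi_n^2\le C$ by \eqref{eq:moment}. With probability tending to one, $\theta^*$ exists, lies in a fixed compact subset of the interior of $\Theta$, and satisfies $\sqrt n|\theta^*-\theta_n|\le C\xi_n$. On this event $\sqrt n\,\varepsilon\le C\xi_n$, and hence $\varepsilon/\omega\to0$ in probability. By \eqref{eq:far},
\[
\sqrt n\,|\that_n-\theta^*|\le C\delta\xi_n+o_\prob(1).
\]
The normalized loss of the MLE converges in distribution to $\chi^2_p$ along $\theta_n$, by the Lindeberg theorem and the delta method. Minkowski's inequality now gives
\[
\limsup_nR_{n,M}(\theta_n)\le(\sqrt p+C\delta)^2 .
\]
Since $\delta<1$, this proves (a).

\medskip\noindent\textbf{Step 5: proof of (b).}
In a block model, $f_{\theta^*+\zeta}/f^*$ is constant on blocks and is therefore orthogonal to $e$. Thus $\Lambda_1\equiv0$, and only the terms $C'\varepsilon^2$ remain in \eqref{eq:F}. Steps~2 and~3 with $C_1=0$ give $|\that-\theta^*|=o(\varepsilon)$. Step~4 then gives $\overline R\le p$.

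\medskip\noindent\textbf{Step 6: proof of (c).}
Up to a term free of $\theta$, the objective $d_b(f_\theta,g)$ equals $-z_0(\theta)$ on the compact set $\{z_0\ge m_0\}$ and $m_0(\theta)$ outside it. We have $m_0\ge0$, with equality only at $0$. A minimizer therefore exists, and it is either $0$ or a maximizer of $z_0$ on that set. If the set contains a point with $z_0>0$, the second alternative holds. Hence \eqref{eq:anchor} is valid with $(m,z,\sigma)$ replaced by $(m_0,z_0,z_0)$.

For the local limit, write $z_0(\theta)=\int g_n\log f_\theta-b\,\KL(g_n,1)$. Then $z_0$ converges uniformly to $\int\log f_\theta$, which is continuous and negative for $\theta\ne0$. So the minimizers tend to $0$. For $\theta=v_n/\sqrt n\to0$,
\[
\KL(f_\theta,1)=\tfrac12\varrho^2|\theta|^2+o(|\theta|^2),\qquad
\frac{2n}{\varrho^2}\int g_n\log f_\theta=2v_n\tr X-|v_n|^2+o(1+|v_n|^2).
\]
Also $2n\KL(g_n,1)\to\|W\|^2$, by the argument for \eqref{eq:gexp} and the inequality $0\le(1+x)\log(1+x)-x\le x^2$. Thus \eqref{eq:m}--\eqref{eq:sigma} hold for $(m_0,z_0,z_0)$, with each prefactor replaced by $2n/\varrho^2$. A nonzero minimizer satisfies $z_0\ge m_0$, which gives the conclusion of Step~1 in Appendix~\ref{app:limit}. Step~2 there is unchanged. Theorem~\ref{thm:limit} follows, and with it Theorem~\ref{thm:risk}, whose proof uses only the limit law.

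For the uniform bound, the orthogonality of $e$ to $1$ and $\eta$ gives $\KL(g,f_\theta)=\KL(g,f^*)+\KL(f^*,f_\theta)$ for all $\theta$, including $\theta=0$. Therefore
\[
z_0(\theta)=m_0(\theta^*)-\KL(f^*,f_\theta)-b\,\KL(g,f^*).
\]
This is \eqref{eq:decomp} with $D(\theta)=\KL(f^*,f_\theta)$, which lies between $c|\theta-\theta^*|^2$ and $C|\theta-\theta^*|^2$. The term $F$ is now constant in $\theta$, with $|F|\le\int e^2/f^*\le C\varepsilon^2$. Moreover,
\[
\frac d{dx}m_0(\theta(x))=(1-b)(1+x)(\theta^*)\tr\nabla^2A(\theta(x))\,\theta^*\ge c(1-b)\omega^2\qquad(|x|\le\tfrac12).
\]
The argument of Step~2 with $x_0=(\varepsilon/\omega)^{3/2}$ therefore produces a point $\theta^\circ$ with $z_0(\theta^\circ)=m_0(\theta^\circ)>0$ and $|\theta^\circ-\theta^*|=o(\varepsilon)$. By \eqref{eq:anchor}, $D(\that)\le D(\theta^\circ)$, so $|\that-\theta^*|=o(\varepsilon)$. Step~4 now gives $\overline R\le p$. \qed

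\end{document}
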